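# Closed Form Solutions And Nonsymmetric Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite linear complementarity problem defined by $X\mapsto AXA^t$, with $A$ positive definite but not necessarily symmetric, always has a unique solution. In this article we ask which semidefinite complementarity problems can be solved exactly by arithmetic operations, radicals and eigenvalue problems of moderate order. We answer the question for matrices of order $n\ge 13$ and for every linear map $L$ whose unique solvability survives small perturbations of $L$. Neither self-adjointness nor monotonicity is assumed. Eigenvalue problems of order $n$ suffice if, and only if, $L(X)=AXA^t+tr(CX)A$, where $A$ is positive definite and either $C=0$ or $A$ is symmetric. Every other map in this class needs order at least $\binom{m}{\lfloor m/2\rfloor}$, where $m=\lfloor (n-1)/2\rfloor$. The answer is not invariant under taking adjoints: some maps need order $n$ while their adjoints need order exactly $\binom{n}{\lfloor n/2\rfloor}$.

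*Key words:* Complementarity problems, positive definite matrices, principal pivots, Galois groups.

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$. For a linear map $L$ on $\mathcal S^n$ and $Q\in\mathcal S^n$, the semidefinite linear complementarity problem $SDLCP(Q,L)$ asks for $X\in\mathcal S^n$ with
$$X\succeq0,\qquad Y=L(X)+Q\succeq 0,\qquad XY=0. \tag{1}$$
Following Gowda and Song [3], $L$ has the GUS property if (1) has exactly one solution for every $Q$. An ordinary linear complementarity problem reduces to a linear system once the support of its solution is known. In the SDLCP the support is a subspace, and one hopes to find it from an eigenvalue problem. When $L$ is the identity, for instance, $X$ is the negative part of $Q$.

Call a real matrix $A$, symmetric or not, positive definite if $z^tAz>0$ for all real $z\ne0$. Bhimashankaram, Parthasarathy, Murthy and Murthy [1] proved that the multiplicative transformation $L_A(X)=AXA^t$ has the GUS property exactly when $A$ or $-A$ is positive definite. They gave a closed form solution for $n=2$ and reduced the general case to a quadratic matrix equation. For symmetric $A$ a spectral formula is known in every order (see Higham [5]). It is natural to ask whether symmetry is needed for such a formula, and which other maps have one.

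The algebraic complexity of related optimization problems has been studied before. Nie, Ranestad and Sturmfels [10] determined the algebraic degree of a generic semidefinite program. Kozhasov, Muniz, Qi and Sodomaco [8] used Morse theory to bound from below the number of critical rank one approximations of a matrix, for an arbitrary inner product. A large degree does not exclude a closed form, however. Duff [2] made this point with the Eckart–Young theorem, introduced the Galois width as a better measure, and proposed determining it for weighted nearest point problems. The SDLCP is a nearest point problem when $L$ is self-adjoint and positive definite. Our concern is the general case, where there is no objective function, and our results apply to individual maps, not only to generic ones.

In this article we call $L$ *stable* if all maps near $L$ have the GUS property. Strongly monotone maps are stable. So is $L_A$ for positive definite $A$, although it need not be monotone. We show that for $n\geq13$ a stable SDLCP can be solved by eigenvalue problems of order $n$ if, and only if,
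$$L(X)=AXA^t+tr(CX)A,$$
with $A$ positive definite and with $C=0$ unless $A$ is symmetric. For every other stable map the order must be at least a constant times $2^{n/2}/\sqrt n$, however many eigenvalue problems are combined.

The proof compares the monodromy of the complex solutions of (1) with certain principal pivots of $L$. Either these pivots are Kronecker products, which determines the form of $L$ or of its adjoint, or a symmetric group of exponential degree appears. Computing a monodromy group from a simple branch point is a classical method (see Harris [4]). Most of the work lies in finding such a point without a genericity assumption on $L$.

Section 2 contains the notation and preliminaries. Section 3 computes the monodromy group. Section 4 identifies the exceptional maps and proves the main result, Theorem 18.

## 2. Notation and Preliminaries

Let $H$ be the space of complex symmetric matrices of order $n$, and let $N=\dim H$. We use the bilinear forms $u^tv$ and $\langle U,V\rangle=tr(U^tV)$. Orthogonality and the adjoint $L^*$ refer to these forms. For a subspace $E$, let $S(E)$ be the space of symmetric matrices with range in $E$. *Generic* means outside a proper algebraic subset.

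A real change of basis replaces $L$ by $X\mapsto g^tL(gXg^t)g$ and gives an equivalent SDLCP. Given a subspace or a flag, we use a basis in which it is spanned by initial coordinate vectors. For a real hyperplane $K$, the principal subtransformation $L_K$ sends $\bar X\in\mathcal S^{n-1}$ to the leading block of $L(\mathrm{diag}(\bar X,0))$.

**Definition 1.** $L$ is *stable* if every linear map sufficiently close to $L$ has the GUS property.

The solution $X(Q)$ for a GUS map is semialgebraic, and so it is analytic on a dense open set.

**Definition 2.** A *formula of order $k$* at $Q_0$ is a tower $\mathbf C(Q)=F_0\subset\dots\subset F_l$ of fields of meromorphic germs at $Q_0$ such that $F_l$ contains the entries of $X(Q)$, and each step adjoins a radical or a root of a polynomial of degree at most $k$. The *width* $\omega(L)$ is the least $k$ for which such formulas exist at a dense set of $Q_0\in\mathcal S^n$.

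This adapts solvability by $k$-radicals [7] and the Galois width [2]. It allows sign tests, constants depending arbitrarily on $L$, and any finite number of nested eigenvalue or singular value decompositions of order at most $k$.

We use stability through the following consequence.

**Definition 3.** $L$ is *regular* if, in every real basis and for all real $w_1,\dots,w_n$ and positive $p_1,\dots,p_n$, the only $U\in\mathcal S^n$ satisfying
$$\begin{aligned}L(U)_{ij}&=0&&\text{if } w_i+w_j<0,\\ L(U)_{ij}&=-p_ip_jU_{ij}&&\text{if } w_i+w_j=0,\\ U_{ij}&=0&&\text{if } w_i+w_j>0\end{aligned} \tag{2}$$
is $U=0$.

**Lemma 4.** A stable map is regular. If $L$ is regular, then so are $L^*$, $L^{-1}$ and every $L_K$.

**Proof.** Let $U\neq0$ satisfy (2) and put $P=\mathrm{diag}(p_it^{w_i})$. Let $\tilde U$ agree with $U$ where $w_i+w_j\le0$, and equal $-L(U)_{ij}/(P_{ii}P_{jj})$ elsewhere. As $t\to\infty$, the pair $(\tilde U,-P\tilde UP)$ tends to $(U,L(U))$. Hence there are maps $\tilde L$ arbitrarily close to $L$ with $\tilde L(\tilde U)=-P\tilde UP$.

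Split $P^{1/2}\tilde UP^{1/2}=S_+-S_-$ into its positive and negative parts. The pairs
$$X_\pm=P^{-1/2}S_\pm P^{-1/2},\qquad Y_\pm=P^{1/2}S_\mp P^{1/2}$$
give two solutions of one problem for $\tilde L$. So $L$ is not stable.

The matrix of (2) is a principal submatrix of $L$ plus a diagonal matrix, which gives the claim for $L^*$. Negative weights show that $L$ is invertible, and replacing $(w_i,p_i)$ by $(-w_i,1/p_i)$ gives the claim for $L^{-1}$. For $L_K$, take $w_n$ large. □

A *staircase* is a symmetric set of positions $(i,j)$ that is closed under lowering an index. It either contains the first row or misses the last row. By induction it has the form $\{w_i+w_j<0\}$ with no sum equal to zero. Thus *a regular map has a nonsingular principal submatrix on every staircase, in every real basis*. The one-cell staircase and the weights $(0,1,\dots,1)$ also give
$$z^tL(zz^t)z>0\quad\text{for real } z\neq0. \tag{3}$$

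From now on $L$ is regular. Fix a *level* $r$ with $0<r<n$, and put $s=n-r$. Let $\mathcal E$ be the set of triples $(E,X,Y)$, where $E\subset\mathbf C^n$ has dimension $r$, $X\in S(E)$ and $Y\in S(E^\perp)$ (compare [10]). This is a vector bundle over the Grassmannian, of total dimension $N$. Define
$$\pi:\mathcal E\to H,\qquad \pi(E,X,Y)=Y-L(X).$$
Write $\mathcal E_E$ for the fibre over $E$, and put $\Lambda_E=\pi(\mathcal E_E)$.

Partition matrices according to $E$, so that $X=\mathrm{diag}(x,0)$ and $Y=\mathrm{diag}(0,y)$. Pivoting $L$ on the block $11$ gives a linear map $\Psi=\Psi_E$ on $r\times s$ matrices:
$$\Psi(U_{12})=L(U)_{12}\quad\text{whenever } U_{22}=0,\ L(U)_{11}=0 .$$
Let $\Omega$ be the Zariski open set of those $E$ for which this pivot is nonsingular and $\Psi$ is invertible. It contains every real $E$. The corresponding map for $L^*$ is $\Phi=\Psi^*$.

For $E\in\Omega$, a matrix $W$ is orthogonal to $\Lambda_E$ exactly when $W$ and $W'=L^*(W)$ have the form
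$$W=\begin{bmatrix}*&B\\B^t&0\end{bmatrix},\qquad W'=\begin{bmatrix}0&\Phi(B)\\\Phi(B)^t&*\end{bmatrix}. \tag{4}$$
Hence $\dim\Lambda_E^\perp=rs$, and $\pi$ is injective on $\mathcal E_E$. Moving $E$ in a direction $\nu$ contributes $x\nu$ to $X_{12}$ and $-\nu y$ to $Y_{12}$. So $W$ annihilates the image of $d\pi$ exactly when, in addition,
$$By+x\Phi(B)=0,\quad\text{that is,}\quad WY+XW'=0. \tag{5}$$
Up to a nonvanishing factor, the Jacobian of $\pi$ is therefore
$$J_E(x,y)=\det\big(B\mapsto By+x\Phi(B)\big)=\det\big(Z\mapsto Zy+x\Psi(Z)\big).$$
The second form follows by taking the adjoint and substituting $Z=x\nu$. For real $E$, the weights $-1$ on $E$ and $1$ elsewhere give $J_E(I,I)\neq0$. Thus $\pi$ is generically a finite covering. Let $d_r(L)$ be its degree and $G_r(L)$ its monodromy group.

We need the following standard facts.

**Fact 1** [4]. The monodromy group of a dominant, generically finite map of irreducible complex varieties is transitive. It is the Galois group of the normal closure of the extension of function fields.

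**Fact 2** [9]. An invertible linear map on complex $r\times s$ matrices that preserves rank one has the form $Z\mapsto M_1ZM_2$ or, if $r=s$, the form $Z\mapsto M_1Z^tM_2$.

**Fact 3.** Suppose the Jacobian of a holomorphic map vanishes to first order along a smooth hypersurface on which the map is an immersion. Then the map is locally $(w,z)\mapsto(w,z^2)$. Such a point is called a *fold*, and folds persist under small perturbations.

The next two lemmas connect $G_r(L)$ with the width.

**Lemma 5.** If $L$ is stable and $\mathrm{Sym}(d)$, with $d\geq5$, is a subquotient of some $G_r(L)$, then $\omega(L)\geq d$.

**Proof.** The map $\pi$ is a local diffeomorphism at a real point with $x=I$, $y=I$. So on an open set of real $Q$ the solution is a branch of $\pi^{-1}$. As $X$ and $Q$ determine $E$ and $Y$ rationally, the entries of $X$ generate the function field of $\mathcal E$ over $\mathbf C(Q)$.

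The normal closure of a formula of order $k$ has a Galois group with a normal series whose factors are abelian or are subgroups of products of copies of $\mathrm{Sym}(k)$. The simple group $\mathrm{Alt}(d)$ must then be a subquotient of $\mathrm{Sym}(k)$. Hence $k\ge d$. □

**Lemma 6.** For $r<n-1$, a subgroup of $G_r(L)$ preserves a set of $d_r(L_K)$ sheets and induces $G_r(L_K)$ on it.

**Proof.** Let $(\bar E,\bar X,\bar Y)$ run over the bundle for $L_K$. For $\nu\in\mathbf C^{n-1}$ and $\tau\in\mathbf C$, put $g=I+\epsilon e_n(\nu^t,0)$ and
$$E=g\bar E,\quad X=g\,\mathrm{diag}(\bar X,0)\,g^t,\quad Y=g^{-t}\mathrm{diag}(\bar Y,\epsilon^{-1}+\tau)\,g^{-1}.$$
For $\epsilon\neq0$ this parametrizes the open set $Y_{nn}\ne0$. As $\epsilon\to0$, the map $\pi-\epsilon^{-1}e_ne_n^t$ converges locally uniformly to
$$\begin{bmatrix}\bar Y&-\nu\\-\nu^t&\tau\end{bmatrix}-L(\mathrm{diag}(\bar X,0)).$$
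After a shift of $(\nu,\tau)$, this is the product of the map for $L_K$ with an identity map.

Take finitely many loops generating $G_r(L_K)$. By the inverse function theorem their lifts persist for small $\epsilon$ and induce the same permutations. A slight displacement puts the loops in the set over which $\pi$ is a covering. □

## 3. Principal Pivots And Monodromy

In this section we show that the monodromy group at a middle level is a full symmetric group, unless the pivots $\Psi_E$ have the following property.

**Definition 7.** A real subspace $E$ is *split* if $\Psi_E$ preserves rank one. The level $r$ is split if every real $E$ of dimension $r$ is split.

The second form in Fact 2 cannot occur for $r=s\geq2$, because its principal submatrix on the first row of $Z$ is singular. So $E$ is split exactly when $\Psi_E$ is a Kronecker product. This is an algebraic condition on $E$, and it is the same for $L$ and $L^*$.

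We need one more pivot. Divide the indices into consecutive sets $\alpha,\beta,\gamma$, and pivot on the staircase formed by the blocks $\alpha\alpha$ and $\alpha\beta$. This defines linear maps $L_\beta,\eta,\xi,M$ such that
$$L(U)_{\beta\beta}=L_\beta(U_{\beta\beta})+\eta(U_{\alpha\gamma}),\qquad L(U)_{\alpha\gamma}=\xi(U_{\beta\beta})+M(U_{\alpha\gamma}) \tag{6}$$
whenever $U_{\beta\gamma}$, $U_{\gamma\gamma}$, $L(U)_{\alpha\alpha}$ and $L(U)_{\alpha\beta}$ vanish. Passing to $L^*$ replaces $L_\beta$ and $\xi$ by $L_\beta^*$ and $\eta^*$. By the staircase property,
$$z^tL_\beta(zz^t)z\neq0\quad\text{for real } z\ne0. \tag{7}$$

*For the rest of this section $L$ is regular, $n=2r+1$, $r\geq3$, and the level $r$ is not split.* Let $R$ be the critical set of $\pi$ over $\Omega$, with fibres $R_E=\{J_E=0\}$. For real $E$, let $R_E^+$ consist of the real points of $R_E$ with $x\succ0$, $-y\succ 0$ and $dJ_E\neq0$.

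**Lemma 8.** Each $J_E$ is irreducible, and hence so is $R$. The set $R_E^+$ is nonempty, and each of its nonempty open subsets is Zariski dense in $R_E$.

**Proof.** We have $J_E(x,0)=\det\Psi\cdot(\det x)^s$ and $J_E(0,y)=(\det y)^r$. The symmetric determinant is irreducible. So the degree of a factor of the homogeneous polynomial $J_E$ is divisible by $r$ and by $s=r+1$. It is therefore $0$ or $rs$.

Let $E$ be real. Let $\Psi_1$ be the principal submatrix of $\Psi$ on the first row of $Z$, and let $\psi$ be its first entry. The staircase property and the weights $(-2,-1,\dots,-1;2,3,\dots,3)$ give $\psi>0$. Now
$$J_E(te_1e_1^t,y)=(\det y)^{r-1}\det(y+t\Psi_1).$$
For $y=-\mathrm{diag}(1,\rho,\dots,\rho)$ with $\rho$ large, this has opposite signs at $t=1/(2\psi)$ and $t=2/\psi$. By continuity $J_E$ changes sign on the open cone $x\succ0$, $-y\succ0$. Its zeros there form a real hypersurface, and the remaining claims follow from irreducibility. □

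At a point of $R_E^+$ the corank is one. So the solution $B$ of (5) is unique up to a scalar, and so is the solution $Z$ of $Zy+x\Psi(Z)=0$. A real block diagonal change of basis and a singular value decomposition give the *normal form*
$$x=I,\quad y=-I,\quad \Phi(B)=B=[\,\mathrm{diag}(\sigma_1,\dots,\sigma_r)\ \ 0\,],\quad \sigma_i\geq0 .$$
In this basis $dJ_E$ is a nonzero multiple of
$$(\dot x,\dot y)\mapsto\langle Z,\ \dot xB+B\dot y\rangle. \tag{8}$$

**Lemma 9.** Let $E$ be real and not split. On a dense open subset of $R_E^+$ the $\sigma_i$ are positive and distinct, and $Z$ has rank $r$. The solutions $B$ at these points fill an open set of real $r\times s$ matrices.

**Proof.** The matrix $B\Phi(B)^t=-ByB^tx^{-1}$ is diagonalizable, with eigenvalues $\sigma_i^2$. Work on an open subset of $R_E^+$ where its rank $k$ and the multiplicities $m_1,m_2,\dots$ of its nonzero eigenvalues are constant. Partition the normal form accordingly, with the index $0$ for the zero block. Put $\delta=k(r+s-k)$.

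The matrices $\dot xB+B\dot y$ form the space $\mathcal M$ of all matrices whose block $00$ is zero and whose other diagonal blocks are symmetric. Hence $\dim\mathcal M=\delta-\sum\binom{m_i}2$. By (8), $\mathcal M$ and the range of $\Phi-I$ together span all matrices. So (5) defines a manifold of triples $(B,x,y)$, and the components $\dot B$ of its tangent vectors form the space
$$\mathcal V=\{\dot B:(\Phi-I)\dot B\in\mathcal M\},\qquad\dim\mathcal V=\dim\mathcal M .$$

Since the rank is constant, $\dot B$ and $\Phi(\dot B)$ have zero block $00$. Since the multiplicities are constant, each other diagonal block $\dot B_{ii}+\Phi(\dot B)_{ii}^t$ is scalar. Thus $(\Phi+I)\dot B$ has zero block $00$, and its other diagonal blocks have scalar symmetric parts. The map $\Phi+I$ is injective because $J_E(I,I)\neq0$. Therefore
$$\delta-\sum\binom{m_i}2\le\delta-\sum\left(\binom{m_i+1}2-1\right).$$
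This forces every $m_i$ to be $1$, and then $\dim\mathcal V=\delta$.

So the solutions $B$ fill an open set of matrices of rank $k$. As $\Phi(B)=-x^{-1}By$, the invertible map $\Phi$ preserves the variety of matrices of rank at most $k$. If $k<r$, it also preserves the successive singular loci of this variety, and hence preserves rank one. This is excluded, so $k=r$. The same argument for $L^*$ gives the claim about $Z$. □

Next consider real flags $K_1\subset E\subset K_2$ with $\dim K_1=r-1$ and $\dim K_2=r+1$. For fixed $E$ they form a manifold of dimension $r+s-2$. We use (6) with $\beta=\{r,r+1\}$. Write $\mathrm{adj}$ for the adjugate on $\mathcal S^2$, which is a self-adjoint linear involution. For real $\lambda$ put
$$\mathcal U_\lambda=\{U\in S(K_2)\text{ real}: L(U)\in S(K_1^\perp),\ L(U)_{\beta\beta}=\lambda\,\mathrm{adj}\,U_{\beta\beta}\}.$$
The map $U\mapsto U_{\beta\beta}$ identifies $\mathcal U_\lambda$ with $\ker(L_\beta-\lambda\,\mathrm{adj})\cap\ker\xi$. By (7) this space contains no matrix of rank one. So it has dimension at most two, and it is nonzero for at most three values of $\lambda$. Call the flag *exceptional* for $L$ if some $\mathcal U_\lambda$ has dimension two.

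**Lemma 10.** If $E$ is real and not split, the flags through $E$ that are exceptional for $L$ or for $L^*$ form a set of dimension less than $r+s-2$.

**Proof.** If $\dim\mathcal U_\lambda=2$, choose $U\ne0$ in it with $U_{r+1,r+1}=0$. Then $L(U)_{rr}=0$. In the partition given by $E$ we thus have $U_{22}=0$ and $L(U)_{11}=0$. The nonzero matrix $U_{12}$ is supported on its first column, and $\Psi(U_{12})$ on its last row. Both have rank one, and they determine $K_2$ and $K_1$ respectively.

Up to scalars, the rank one matrices form an irreducible variety of dimension $r+s-2$. Those with rank one image form a proper subvariety. This proves the claim for $L$, and the same argument applies to $L^*$. □

We can now produce a branch point.

**Lemma 11.** The generic point of $R$ is a fold of $\pi$.

**Proof.** By Lemma 8 it is enough to find one fold over $\Omega$. Fix a flag that is exceptional neither for $L$ nor for $L^*$. Fix $X_0\succ0$ and $Y_0\succ0$, of orders $r-1$ and $s-1$.

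Let $(\bar E,\bar X,\bar Y)$ run over the bundle of order two and level one. Let $g=I+\epsilon\nu$, with $\nu$ strictly block lower triangular, and put $E=g(K_1\oplus\bar E)$ and
$$X=g\,\mathrm{diag}(X_0+\epsilon X_1,\epsilon\bar X,0)\,g^t,\qquad Y=g^{-t}\mathrm{diag}(0,\epsilon\bar Y,Y_0+\epsilon Y_1)\,g^{-1}.$$
By block Gaussian elimination, for $\epsilon\neq0$ this parametrizes the open subset of $\mathcal E$ where $X_{\alpha\alpha}$ and $Y_{\gamma\gamma}$ are invertible.

Let $Q_0$ be the value of $\pi$ at $\epsilon=0$. Then $(\pi-Q_0)/\epsilon$ converges to $V-L(U)$. Here $U_{\alpha\alpha},U_{\alpha\beta},U_{\alpha\gamma},V_{\beta\gamma},V_{\gamma\gamma}$ are free variables,
$$U_{\beta\beta}=\bar X,\quad V_{\beta\beta}=\bar Y,\quad V_{\alpha\gamma}=-\Sigma^{-1}(U_{\alpha\gamma}),\quad\text{with }\Sigma(Z)=X_0ZY_0^{-1},$$
and the other blocks vanish. For small $\Sigma$, eliminating the free variables turns this limit into the product of an identity map with $\bar\pi=\bar Y-L_\Sigma(\bar X)$, where
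$$L_\Sigma=L_\beta-\eta\,\Sigma(I+M\Sigma)^{-1}\xi .$$
By Fact 3 it suffices to find a real fold of some $\bar\pi$. Suppose there is none for any small $\Sigma$.

For small $\Sigma$ the map $L_\Sigma$ satisfies (7). The real critical set of $\bar\pi$ is then a line $y+\psi(\bar E)x=0$ in each fibre. With no folds, $\bar\pi$ has rank one on this surface, and so maps it onto a single line $\mathbf RD_0$. It follows that $L_\Sigma(zz^t)z=c(z)D_0z$ for all $z\in\mathbf R^2$. By (7) the matrix $D_0$ is definite, so $c$ is a quadratic form. The matrix $L_\Sigma(zz^t)-c(z)D_0$ is quadratic in $z$ and annihilates $z$, so it is a constant multiple of $\mathrm{adj}(zz^t)$. Hence
$$\mathrm{rank}(L_\Sigma-\lambda\,\mathrm{adj})\leq1\quad\text{for some real }\lambda. \tag{9}$$

Condition (9) is closed, so we may let $X_0$ and $Y_0^{-1}$ degenerate. At $\Sigma=0$ it gives $L_\beta=\lambda\,\mathrm{adj}+\langle C_0,\cdot\rangle D_0$, with $C_0,D_0\neq0$ by (7). Next let $X_0$ and $Y_0^{-1}$ tend to multiples of $aa^t$ and $bb^t$, and put $v=ab^t$. Then
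$$T_t=\mathrm{adj}\circ\big(\langle C_0,\cdot\rangle D_0-t\langle\xi^*v,\cdot\rangle\eta(v)\big)$$
has an eigenspace of dimension at least two for all small $t>0$.

Suppose $\xi^*v\notin\mathbf RC_0$ and $\eta(v)\notin\mathbf RD_0$. Then $T_t$ has rank two and a fixed range, on which it must be a nonzero scalar. Both of its rank one terms would be scalar on this plane, and hence zero there. This is impossible.

So for each $(a,b)$ either $\xi^*v\in\mathbf RC_0$ or $\eta(v)\in\mathbf RD_0$. These are polynomial conditions, so one of them holds for all $(a,b)$. In the first case $\xi$ vanishes on $C_0^\perp$, and the flag is exceptional for $L$. In the second it is exceptional for $L^*$. Both contradict the choice of the flag. □

To obtain a transposition we must show that different folds lie over different points. Let $\mathcal N=\{(E,W):E\in\Omega,\ W\perp\Lambda_E\}$, an irreducible variety of dimension $2rs$. Let $\mathcal W$ be the closure of its projection to $H$. By Lemma 9, the pairs $(E,W)$ that satisfy (5) at generic points of $R$ are dense in $\mathcal N$.

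**Lemma 12.** The variety $\mathcal W$ has dimension $2rs$, and a generic $W\in\mathcal W$ is orthogonal to $\Lambda_E$ for only one $E\in\Omega$.

**Proof.** Take a generic real $E$ and a generic point $p=(E,X,Y)$ of $R_E^+$, with its matrix $W$. Let $e_1,\dots,e_r,f_1,\dots,f_s$ be a basis giving the normal form.

*Step 1: there are finitely many subspaces.* By (4), $W$ has range $V_0=E+\mathrm{span}(f_1,\dots,f_r)$. This space carries the nondegenerate form $b(Wu,Wv)=u^tWv$. The operator $T=WW'$ is self-adjoint for $b$, since $b(Tu,v)=u^tW'v$. It preserves $E$, and its eigenvalues on $E$ and on $V_0/E$ are the distinct numbers $\sigma_i^2$. So $V_0$ is the $b$-orthogonal sum of real generalized eigenplanes $\Pi_i$. Adding vectors of $E$ to the $f_i$ does not affect the normal form, so we may assume $\Pi_i=\mathrm{span}(e_i,f_i)$.

We have $W\perp\Lambda_{E_2}$ exactly when the form $W$ vanishes on $E_2^\perp$ and the form $W'$ vanishes on $E_2$. The first condition says that $E_2$ is a maximal isotropic subspace of $V_0$. The second then says that $E_2$ is $T$-invariant. Thus $E_2$ is a sum of invariant isotropic lines, one in each $\Pi_i$. There are finitely many choices, and so $\dim\mathcal W=2rs$.

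*Step 2: a second subspace gives an adjacent solution.* Suppose that generically there is more than one choice. Then the second isotropic line of some $\Pi_i$ is invariant. It is real, and we choose $f_i$ on it. Put
$$K_1=\mathrm{span}(e_j:j\neq i),\qquad E_2=K_1+\mathbf Rf_i,\qquad K_2=E+E_2 .$$

Let $E'$ be $E$ or $E_2$, and let $p'\in\mathcal E_{E'}$ satisfy $WY+XW'=0$. Take a curve $(E(t),W(t))$ in $\mathcal N$ through $(E',W)$, and extend $p'$ to a curve $p(t)\in\mathcal E_{E(t)}$. Differentiating $\langle W(t),\pi(p(t))\rangle=0$ gives $\langle\dot W,\pi(p')\rangle=0$. As $W$ is generic, $\pi(p')$ lies in the normal space of $\mathcal W$, which has dimension $N-2rs$. The points $p'$ form a linear space of at least that dimension, on which $\pi$ is injective. Their images therefore fill the normal space, for either choice of $E'$.

Consequently $\pi(p)=\pi(E_2,X_2,Y_2)$ for a real pair with $WY_2+X_2W'=0$. Let $c$ be the $(f_i,f_i)$ entry of $X_2$. The $(f_i,e_i)$ entry of the last equation shows that the $(e_i,e_i)$ entry of $Y_2$ is $-c$. Put $U=X-X_2$, so that $L(U)=Y-Y_2$. On the indices $\beta=\{e_i,f_i\}$ we have
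$$U_{\beta\beta}=\mathrm{diag}(1,-c),\qquad L(U)_{\beta\beta}=\mathrm{diag}(c,-1)=-\mathrm{adj}\,U_{\beta\beta}.$$
So $U\in\mathcal U_{-1}$ for the flag $(K_1,K_2)$. In particular $c\neq0$.

*Step 3: a dimension count.* Keep $E$ fixed. Let $\mathcal A$ be the semialgebraic set of real $(X,Y)\in\mathcal E_E$ for which
$$U=X-X_2,\qquad L(U)=Y-Y_2$$
holds for some real flag $K_1\subset E\subset K_2$, some $U\in\bigcup_\lambda\mathcal U_\lambda$ with $U_{r+1,r+1}\neq0$, and some real $(E_2,X_2,Y_2)\in\mathcal E$ with $K_1\subset E_2\subset K_2$. By Lemma 10, the triples $(K_1,K_2,U)$ form a set of dimension at most $r+s-1$.

A triple determines $E_2$, because exactly one of the matrices $U_{\beta\beta}-\mathrm{diag}(a,0)$ is singular and its range is $E_2/K_1$. The corresponding pairs $(X,Y)$, if there are any, form a coset of $\mathcal T=S(K_1)\times S(K_2^\perp)$. Hence
$$\dim\mathcal A\le r+s-1+\binom r2+\binom s2=\dim\mathcal E_E-1 .$$

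By Step 2, $R_E$ is a component of the Zariski closure of $\mathcal A$. A generic $p\in R_E^+$ lies on no other component, so its coset $p+\mathcal T$ lies in $R_E$. Thus (8) vanishes for all $\dot x,\dot y$ with zero $i$-th rows. As the $\sigma_j$ are positive and distinct, the corresponding matrices $\dot xB+B\dot y$ exhaust those with zero $i$-th row and column. So $Z$ is supported on row $i$ and column $i$, and has rank at most two. This contradicts Lemma 9, since $r\geq3$. □

We can now determine the monodromy group.

**Theorem 13.** Let $L$ be regular, $n=2r+1$ and $r\geq3$. If the level $r$ is not split, then $G_r(L)=\mathrm{Sym}(d)$, where $d=d_r(L)\ge\binom r{\lfloor r/2\rfloor}$.

**Proof.** We first find a transposition. By Lemma 11, the closure $\mathcal D$ of $\pi(R)$ is an irreducible hypersurface. Let $Q$ be a generic point of $\mathcal D$, with normal $W$. Every point of $R$ over $Q$ is generic in $R$ and satisfies (5) with this $W$. By Lemma 12 and the injectivity of $\pi$ on fibres, there is exactly one such point, and it is a fold.

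We must also exclude sheets that leave $\Omega$. Take the closure of $\{(E,\Lambda_E):E\in\Omega\}$ in the product of the two Grassmannians. Each irreducible component of its boundary has dimension less than $rs$. The union of the spaces $\Lambda$ in such a component is therefore closed and irreducible, of dimension less than $N$. If this union contained $\mathcal D$, it would equal $\mathcal D$. The generic normal $W$ would then be orthogonal to one of these spaces $\Lambda$, giving $\dim\mathcal W<2rs$. So the restriction of $\pi$ over $\Omega$ is proper above a neighbourhood of $Q$. A small loop around $\mathcal D$ therefore induces a transposition.

Call two sheets equivalent if they are equal or their transposition belongs to $G_r(L)$. The classes are blocks for $G_r(L)$, and we must show that there is only one. By Fact 1, it is enough to show that a rational function $\phi$ on $\mathcal E$ which is constant on each class belongs to $\mathbf C(Q)$.

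After multiplication by a polynomial in $Q$, the function $\phi$ is integral over $\mathbf C[Q]$ and so has no poles. Its derivatives with respect to $Q$, of all orders, are rational functions whose poles over $\Omega$ lie in $R$. Near a generic fold the two sheets are equivalent, so $\phi$ is a holomorphic function of $Q$ there. The derivatives therefore have no poles over $\Omega$, and they are polynomials on each fibre. Since $\pi$ is linear on fibres, each differentiation lowers the degree in $(X,Y)$ by one. So all derivatives of high order vanish, and $\phi$ is a polynomial in $Q$. This proves that $G_r(L)=\mathrm{Sym}(d)$.

Finally we bound $d$ by counting real sheets, in the spirit of [8], but with a vector field in place of a Morse function. Put $L_t=(1-t)L+tI$ for $0\le t\le1$. For real $E$, the map $(X,Y)\mapsto Y-L_t(X)$ is injective on $\mathcal E_E$. For $0<t<1$ this follows from (2) in an orthonormal basis, with weights $0$ on $E$ and $1$ elsewhere.

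The bundle with fibres $\mathcal S^n/\Lambda_E$ over the real Grassmannian is thus isomorphic to the one for $L=I$, which is the tangent bundle. A generic real $Q$ defines a section with nondegenerate zeros, and these are the real points of $\pi^{-1}(Q)$. By the Poincaré–Hopf theorem, $d$ is at least the Euler characteristic of the real Grassmannian. Counting Schubert cells, this is the Gaussian binomial coefficient $\binom{2r+1}{r}_q$ at $q=-1$, which equals $\binom r{\lfloor r/2\rfloor}$. □

## 4. Closed Forms and Positive Definite Matrices

In this section we identify the maps that escape Theorem 13 and compute their widths.

**Definition 14.** $L$ is *of multiplicative type* if
$$L(X)=AXA^t+\langle C,X\rangle A, \tag{10}$$
where $A$ is positive definite, $C\in\mathcal S^n$, and either $C=0$ or $A$ is symmetric.

**Proposition 15.** Let $L$ be regular and $2\le r\le n-3$. If the levels $r$ and $r+1$ are both split, then $L$ or $L^*$ is of multiplicative type.

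**Proof.** Use (6) with $\beta=\{r+1\}$, so that $L_\beta$ is a nonzero number. The map $M$ is the Schur complement, with respect to the first column, of $\Psi$ at level $r$. The map $M-\xi\eta/L_\beta$ is the principal submatrix, on the rows $\alpha$, of $\Psi$ at level $r+1$. Both are therefore Kronecker products, and both are invertible by the staircase property.

Their difference cannot have rank one. Indeed, suppose that $I-M_1\otimes M_2$ has rank one, with $M_1,M_2$ invertible and of order at least two. A nonzero off-diagonal entry of either factor would give a submatrix of rank at least two, so both factors are diagonal. Exactly one of the products of their diagonal entries would then differ from $1$, which is impossible.

So $\xi=0$ or $\eta=0$ in every basis. Both depend analytically on the basis, and the positively oriented bases form a connected set. Hence one of them vanishes identically. Replacing $L$ by $L^*$ if necessary, assume that $\xi=0$ always.

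For a real subspace $F$, let $F^\#$ be the span of the vectors $L(U)z$ with $U\in S(F)$ and $z\in F$. By (3), $\dim F^\#\ge\dim F$. We claim that equality holds for $\dim F\le r+1$.

Let $\dim F=r+1$ and partition accordingly. For $U\in S(F)$ we have $L(U)_{21}=\Theta(L(U)_{11})$ with a linear map $\Theta$. The condition $\xi=0$ says that $\Theta(vv^t)$ annihilates $v^\perp$. So $\Theta(vv^t)=\theta vv^t$ for a fixed matrix $\theta$. Hence $L(U)_{21}=\theta L(U)_{11}$, which proves the claim in this dimension.

Suppose the claim holds in dimension $j$ but fails for some $F$ of dimension $j-1$. Then $E^\#=F^\#$ for every $j$-dimensional $E\supset F$. So $L(zz^t)z\in F^\#$ for all $z$, and a nonzero $z\perp F^\#$ contradicts (3). The claim follows by downward induction.

Thus the continuous map $z\mapsto z^\#=\mathbf R\,L(zz^t)z$ of real projective space sends lines into lines. It is also injective. Suppose $z_1^\#=z_2^\#$ with $z_1,z_2$ independent. Choose $z\perp z_1^\#$ outside their span. Then $\Pi=z_1^\#+z^\#$ is a plane, by (3). Take $u\in\mathrm{span}(z_1,z)$ near $z_1$ and $v\in\mathrm{span}(z_2,z)$ near $z$. Then $u^\#$ and $v^\#$ span $\Pi$, so $(u+v)^\#\subset\Pi$. These sums fill an open subset of $\mathrm{span}(z_1,z_2,z)$, so the cubic map sends that whole space into $\Pi$. But that space contains a nonzero vector orthogonal to $\Pi$, contradicting (3).

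By invariance of domain the map is bijective and sends lines onto lines. The fundamental theorem of projective geometry gives an invertible $A$ with $F^\#=AF$ whenever $\dim F\le2$. Hence $A^{-1}L(zz^t)$ sends every $u$ into $\mathrm{span}(z,u)$, and so it induces a scalar $c(z)$ on $\mathbf R^n/\mathbf Rz$. Therefore
$$L(zz^t)=c(z)A+Az\,\phi(z)^t,\qquad c(z)(A-A^t)=\phi(z)(Az)^t-Az\,\phi(z)^t .$$
If the two sides of the second equation were nonzero on an open set of $z$, the two-dimensional range of $A-A^t$ would contain all the corresponding vectors $Az$. So both sides vanish. This means that $c=0$ or $A=A^t$, and that $\phi(z)=\kappa(z)Az$.

The off-diagonal entries $\kappa(z)z_i(Az)_j$ of $A^{-1}L(zz^t)$ are quadratic forms, and the products $z_i(Az)_j$ with $i\neq j$ have no common factor. So $\kappa$ is constant and $c$ is a quadratic form.

By (3), $z^tAz\neq0$ for $z\ne0$, so we may take $A$ positive definite. If $c=0$, then (3) gives $\kappa>0$. If $A$ is symmetric, then $\Psi=\kappa I$ in a basis with $A=I$, and regularity gives $\kappa>0$. Rescaling $A$ gives (10). □

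Our next result solves the problem of [1] in every order. The invariant subspace method used for this is the classical one for Riccati equations.

**Proposition 16.** The map $L_A$ is stable for every positive definite $A$. For $n\geq5$, every stable map of multiplicative type has width $n$.

**Proof.** Suppose that maps $L_k$ without the GUS property converge to $L_A$. By Karamardian's theorem [6] (see [1, Theorem 12]), a map for which no problem has two solutions has the GUS property. So some problem for $L_k$ has distinct solutions $X_1,X_2$. For $U=X_1-X_2$, the matrix
$$UL_k(U)=-(X_1+X_2)(Y_1+Y_2)$$
has its spectrum in $(-\infty,0]$. After normalizing and taking a limit, the same is true of $UAUA^t$ for some $U\ne0$.

In an orthonormal basis write $U=\mathrm{diag}(U_0,0)$ with $U_0$ invertible, and let $A_0$ be the corresponding block of $A$. Then $U_0A_0U_0A_0^t$ has an eigenvalue $-\lambda\leq0$. But $U_0A_0U_0+\lambda A_0^{-t}$ is positive definite, and hence nonsingular. So $L_A$ is stable.

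Now let $L$ be stable and of the form (10). If $\pi(E,X,Y)=Q$, then $YE=0$ gives $QE\subset AE$. So $E$ is invariant under $A^{-1}Q$. This matrix has distinct real eigenvalues near a diagonal $Q$ with rapidly decreasing positive entries, because the leading principal minors of $A^{-1}$ are nonzero. For generic $Q$, the range of the solution is therefore spanned by eigenvectors belonging to simple eigenvalues. The solution is then found from the nonsingular linear system $(L(X)+Q)_{11}=0$. Hence $\omega(L)\le n$.

At level one, each real eigenvector $z$ gives a sheet, since $L(zz^t)z$ is a nonzero multiple of $Az$. So $d_1(L)=n$. This holds for every regular map of multiplicative type, and $L_K$ is again such a map. By Lemma 6 and induction on $n$, the transitive group $G_1(L)$ contains $\mathrm{Sym}(n-1)$ and so equals $\mathrm{Sym}(n)$. Lemma 5 gives $\omega(L)\geq n$. □

The adjoint of (10) is again of multiplicative type when $C$ is a multiple of $A$. In the remaining case it behaves very differently.

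**Proposition 17.** Let $n\geq5$, and let $L(X)=AXA+\langle A,X\rangle C$ be stable, where $A$ is symmetric positive definite and $C$ is not a multiple of $A$. Then $\omega(L)=\binom n{\lfloor n/2\rfloor}$.

**Proof.** After a change of basis, $L(X)=X+tr(X)D$ with $D$ diagonal and not scalar. Let the solution have rank $r>0$ and trace $\tau$. It is the negative part of $Q+\tau D$. Put $D'=D+I/r$. Then $r$ eigenvalues of $Q+\tau D'$ add up to zero, so
$$h(Q+\tau D')=0,\qquad\text{where } h(T)=\prod_{|\alpha|=r}\ \sum_{i\in\alpha}\lambda_i(T). \tag{11}$$
The factors $1+\sum_{i\in\alpha}D_{ii}$ of $h(D')$ are the principal minors of $L$ on the blocks $\alpha\alpha$, so they are nonzero. Thus (11) has degree $\binom nr$ in $\tau$, with constant leading coefficient. Solving it and then diagonalizing $Q+\tau D$ gives the upper bound.

For the lower bound take $r=\lfloor n/2\rfloor$. By Lemma 5 it suffices to show that (11) has the full symmetric Galois group. Let $\Delta(T)$ be the discriminant of the characteristic polynomial of $T$. Both $h$ and $\Delta$ are irreducible. Indeed, their factors are $SO(n)$-invariant and so restrict to symmetric polynomials on diagonal matrices, where $h$ and $\Delta$ have no proper symmetric factors. The monodromy group of (11) is therefore transitive.

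This group is generated by small loops around generic points of hypersurfaces. It is enough to show that each such loop is trivial or a transposition. In doing so we may discard subsets of codimension two in $\{h=0\}$.

The derivative $\partial\Delta$ in the direction $D'$ is a nonzero polynomial of lower degree than $\Delta$. So $\{\Delta=\partial\Delta=0\}$ has codimension at least two in $H$. This set is invariant under adding multiples of $I$, so none of its components lies in $\{h=0\}$, and we discard it. At a remaining point either the eigenvalues are distinct, or exactly two coincide and have the local form $\mu\pm\sqrt\delta$ with $\partial\delta\neq0$.

Locally, $h$ is then a product of analytic factors of two kinds. Sets $\alpha$ containing just one member of a coinciding pair give factors $\varphi^2-\delta$. If such a factor vanishes at the point, its derivative along $D'$ is $-\partial\delta\ne0$, so it causes no branching. The other factors are $\langle P,T\rangle$, where $P=P(T)$ is an analytic spectral projector of rank $r$. Such a factor has gradient $P$, so it branches only where $\langle P,D'\rangle=0$.

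The pairs $(P,T)$ with $PT=TP$ and $\langle P,T\rangle=0$ form a vector bundle over the manifold of complex symmetric projectors of rank $r$. This bundle parametrizes the zero sets of these factors. The projectors commuting with $D$ have codimension at least $\min(r,n-r)\geq2$, and we discard them. At the others $\langle P,D'\rangle$ has nonzero differential. So the generic branch points are folds, and the normal to the branch hypersurface is $P$.

Two folds over one generic point of a hypersurface thus have proportional, hence equal, projectors. Their matrices $T$ differ by a multiple of $D'$ that commutes with $P$. So the two folds coincide, and the loop is a transposition. □

Stability is an open condition, so Propositions 16 and 17 apply in particular for all sufficiently small $C$. We now come to the main result.

**Theorem 18.** Let $n\geq13$ and $m=\lfloor(n-1)/2\rfloor$, and let $L$ be a stable linear map on $\mathcal S^n$.

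(i) If $L$ is of multiplicative type, then $\omega(L)=n$.

(ii) If $L^*$ is of multiplicative type and $L$ is not, then $\omega(L)=\binom n{\lfloor n/2\rfloor}$.

(iii) If neither is of multiplicative type, then $\omega(L)\geq\binom m{\lfloor m/2\rfloor}$.

In particular, $\omega(L)\le n$ if, and only if, $L$ is of multiplicative type.

**Proof.** Parts (i) and (ii) are Propositions 16 and 17. In case (iii), Proposition 15 shows that some level $r\in\{m,m+1\}$ is not split.

If $n=2m+1$, put $L'=L$. If $n=2m+2$, choose a real $E$ and a matrix $au^t$ for which $\Psi_E(au^t)$ has rank at least two. Choose a hyperplane $K\supset E$ such that $K/E$ contains $u$ and two vectors on which $\Psi_E(au^t)$ has rank two. Then $E$ is not split for $L'=L_K$. In both cases $L'$ is a regular map on $\mathcal S^{2m+1}$ whose level $r$ is not split.

If $r=m$, apply Theorem 13 to $L'$. If $r=m+1$, apply it to $(L')^{-1}$ at level $m$. This is allowed because the exchange $(E,X,Y)\mapsto(E^\perp,Y,X)$ replaces $\pi$ by $-(L')^{-1}\circ\pi$, and replaces $\Psi_E$ by its inverse acting on transposed matrices.

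So $G_r(L')=\mathrm{Sym}(d)$ with $d\ge\binom m{\lfloor m/2\rfloor}$, and Lemmas 6 and 5 give (iii). The last assertion holds because $\binom m{\lfloor m/2\rfloor}>2m+2$ for $m\geq6$. □

The theorem separates $L_A$ from the other two standard transformations of the subject.

**Corollary 19.** Let $n\geq13$, and let $A$ be a real matrix that is not scalar. The Lyapunov transformation $AX+XA^t$ with $A$ positive definite, and the Stein transformation $X-AXA^t$ with $\|A\|_2<1$, have width at least $\binom m{\lfloor m/2\rfloor}$.

**Proof.** Both maps are strongly monotone. This is an open condition which implies the GUS property [3], so they are stable. Both send $zz^t$ to a matrix of rank two when $z$ is not an eigenvector of $A$. A map of the form (10) sends $zz^t$ to a matrix of rank one or of rank at least $n-1$. □

For $n=101$ this lower bound exceeds $10^{14}$, while the problem for $L_A$ needs a single eigenvalue problem of order $101$. We have not determined whether the bound in (iii) can be raised to $\binom n{\lfloor n/2\rfloor}$. Theorem 18 also leaves aside the orders $n\le12$ and the GUS maps that are not stable.
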